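# Sharp sparsity conditions for inference in high-dimensional instrumental variables regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference for one coefficient of a linear instrumental variables model with two high-dimensional stages, of sparsities $s_\alpha$ and $s_\beta$. Gold, Lederer and Tao obtained a Gaussian limit when $s_\alpha^2s_\beta\log p=o(\sqrt n)$ and the precision matrix of the conditional means is sparse. We introduce a one-step update whose instrument is built sequentially by exponential weights. When the first-stage noise is a sub-Gaussian vector, the update is asymptotically normal if $s_\beta\log p=o(\sqrt n)$ and $s_\alpha s_\beta(\log p)^{3/2}=o(n)$, with no sparsity or $\ell_1$ bound on the precision matrix. The first condition is necessary, and the second is necessary up to its logarithmic factor. For arbitrarily dependent first-stage noise, we determine the exact growth condition and the minimax rate, logarithms included, for every bound on the $\ell_1$ norm of the relevant precision column.

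**Keywords:** High-dimensional inference, instrumental variables, de-biasing, minimax rates.

## 1. Introduction

### 1.1. Overview

In ordinary regression with $s$ active coefficients, de-biasing gives Gaussian confidence intervals once $s\log p=o(\sqrt n)$. It is natural to ask what endogeneity adds to this requirement. Consider the instrumental variables (IV) model

$$y=X\beta+u,\qquad X=ZA+V,$$

where $\beta$ has at most $s_\beta$ nonzero entries and each column of $A$ has at most $s_\alpha$. Both $X$ and $Z$ may have many more columns than rows. Let $\theta$ be the $j$th column of the precision matrix $\Theta$ of the conditional means $\mathbb E[x_i\mid z_i]$.

Gold, Lederer and Tao [15] proved that a one-step update of the two-stage Lasso is asymptotically normal for $\beta_j$. Their conditions include

$$s_\alpha^2s_\beta\log p=o(\sqrt n), \tag{1}$$

homoscedastic $u$, $\ell_q$-sparsity of $\Theta$ for some $q<1$, and bounded $\ell_1$ norms for $\beta$ and for the columns of $A$ and $\Theta$. In their Section 4.3 they leave open whether these growth conditions can be weakened or reflect a real difference from ordinary regression.

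We show that they can be weakened by polynomial factors, and we identify the part of the first-stage cost that no method can avoid. The difficulty is that an instrument chosen to balance all the regressors depends on $X$, and hence on $u$. We therefore choose the instrument one observation at a time, each time correcting the imbalance left by the earlier observations.

### 1.2. Our contributions

Our main result concerns the model with $\|\theta\|_1\le L$, where $L$ may grow with $n$ or be infinite. A Gaussian pivot at rate $\sqrt n$ exists if and only if

$$\rho_n:=\frac{s_\beta\log p}{\sqrt n}+\min\left\{\frac{\sqrt{s_\alpha}\,s_\beta\log p}{\sqrt n},\ \frac{L\,s_\alpha s_\beta(\log p)^{3/2}}{n}\right\}\longrightarrow0 . \tag{2}$$

Over a larger range of sparsities, the minimax rate for $\beta_j$ is $(1+\rho_n)/\sqrt n$. As in [15], the dependence among the coordinates of the first-stage noise $v_i$ is unrestricted.

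A second result removes the dependence on $L$ when $v_i$ is a sub-Gaussian vector. It is then enough that

$$\rho_n^\circ:=\frac{s_\beta\log p}{\sqrt n}+\frac{s_\alpha s_\beta(\log p)^{3/2}}{n}\longrightarrow0 . \tag{3}$$

The table summarizes Theorems 4.3 and 5.2. Necessity is proved under the dimension requirements of Section 5.

| $\theta$ | Dependence in $v_i$ | Sufficient | Necessary |
|---|---|---|---|
| Bounded in $\ell_1$ | Arbitrary | (3) | (3) |
| No $\ell_1$ bound | Arbitrary | $\sqrt{s_\alpha}s_\beta\log p=o(\sqrt n)$ | The same |
| No $\ell_1$ bound | Sub-Gaussian vector | (3) | $s_\beta\log p=o(\sqrt n)$ and $s_\alpha s_\beta=O(n)$ |

Up to logarithms, (1) allows a common sparsity $s_\alpha=s_\beta$ of order $n^{1/6}$. The first and third rows allow $n^{1/2}$, and the second allows $n^{1/3}$. For bounded $s_\beta$, the admissible $s_\alpha$ rises from $n^{1/4}$ to $n$ in every row.

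We also permit heteroscedasticity and place no $\ell_1$ bound on $A$ or $\beta$. For bounded $L$, the scale factor is the same as in [15].

### 1.3. Related work

Apart from [15], the closest work is that of Belloni, Hansen and Newey [3]. They require $s\log p=o(\sqrt n)$, where $s$ bounds the sparsity of both $\beta$ and an orthogonalized instrument. The counterpart of that instrument here is $A\theta$, which we allow to be dense with unbounded $\ell_1$ norm. They do not require each first-stage equation to be sparse, so the two frameworks are not nested.

Caner and Kock [8] allow heteroscedasticity, but use a sparse inverse and $s_\beta^2\log p=o(\sqrt n)$. Sparse inverses are also used in [5], for ill-posed models, and in [19], for additive first stages. Gautier and Rose [14] give identification-robust confidence sets and bias-corrected bands. They discuss sample splitting as a remedy for the dependence of the correction on $u$. To our knowledge, these papers contain neither the conditions (2)–(3) nor a lower bound on the cost of the first stage for inference.

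With exogenous regressors, Javanmard and Montanari [16] avoid precision sparsity by conditioning on the design, which endogeneity rules out. The lower bound of order $s\log p/n$ in the exogenous setting is due to [6, 20]. Our first lower-bound construction adapts their argument. The other two are specific to two-stage models.

Our method draws on several earlier ideas. Predictable de-biasing weights were developed for adaptively collected data in [12, 13]. The recursion is an exponentiated-gradient method [17] with Spencer's hyperbolic-cosine potential [21]; see [1] for online methods that drive an average gradient to zero. We also use cross-fitting [10], the Dantzig selector [7], and a Lasso centered at a preliminary fit, as in transfer learning [2].

### 1.4. Organization

Section 2 sets out the model. Section 3 defines the update and gives its weak limit under high-level conditions. Section 4 verifies those conditions for Lasso first stages, and Section 5 gives the lower bounds. Proofs are in the Appendix.

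### 1.5. Basic notation and preliminaries

We write $[k]=\{1,\dots,k\}$ and $\mathbb E_n$ for the sample average. The vector $e_j$ is a coordinate vector, $\mathbf 1_S$ is the indicator vector of $S$, and $\leadsto$ denotes weak convergence. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\infty$ is the largest absolute entry.

The Orlicz norms are $\|\xi\|_{\psi_q}=\inf\{t>0:\mathbb E\exp(|\xi/t|^q)\le2\}$. For a random vector we take the supremum over unit linear combinations. Recall that $\|\xi\xi'\|_{\psi_1}\le\|\xi\|_{\psi_2}\|\xi'\|_{\psi_2}$.

Positive constants $c,C$ may change between lines. They depend only on the fixed constants in the assumptions and the tuning parameters. Asymptotic statements about a class hold along every sequence of laws in that class, and hence uniformly.

## 2. Two-stage estimation

### 2.1. Model

We observe $n=2m$ i.i.d. triples $(y_i,x_i,z_i)\in\mathbb R\times\mathbb R^{p_x}\times\mathbb R^{p_z}$, with $p_x\le p_z$, such that

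$$y_i=x_i^\top\beta+u_i,\qquad x_i=d_i+v_i,\qquad d_i=A^\top z_i,\qquad \mathbb E[u_i\mid z_i]=0,\quad\mathbb E[v_i\mid z_i]=0 .$$

Let $\alpha^k$ be the $k$th column of $A$. Put $\Sigma_z=\mathbb Ez_iz_i^\top$, $\Sigma=\mathbb Ed_id_i^\top$, $\Theta=\Sigma^{-1}$ and $\theta=\Theta e_j$. Set

$$p=\max(p_z,n),\qquad\lambda=\sqrt{(\log p)/n},\qquad\varepsilon=\sqrt{s_\alpha}\,\lambda .$$

In this notation,

$$\rho_n=s_\beta\sqrt{\log p}\,\{\lambda+\min(\varepsilon,L\varepsilon^2)\},\qquad \rho_n^\circ=s_\beta\sqrt{\log p}\,(\lambda+\varepsilon^2).$$

**Assumption 2.1 (Regularity).** There is a constant $K$ such that:

1. $\|z_i\|_{\psi_2}$, $\|u_i\|_{\psi_2}$, $\max_k\|v_{ik}\|_{\psi_2}$ and $\max_k\|\alpha^k\|_2$ are at most $K$;
2. $\Sigma_z\succeq I/K$ and $\Sigma\succeq I/K$;
3. $\mathbb E[u_i^2\mid z_i]\ge1/K$.

The bound on $\Sigma_z$ takes the place of the first-stage compatibility condition in [15]. The bound on $\Sigma$ follows from their $\ell_1$ bound on $\Theta$.

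**Definition 2.2 (Model classes).** For integers $s_\alpha,s_\beta\ge1$ and $L\in[3,\infty]$, the class $\mathcal P(s_\alpha,s_\beta,L)$ consists of the laws satisfying Assumption 2.1 and

$$\max_k\|\alpha^k\|_0\le s_\alpha,\qquad\|\beta\|_0\le s_\beta,\qquad\|\theta\|_1\le L .$$

The class $\mathcal P^\circ(s_\alpha,s_\beta)$ consists of the laws in $\mathcal P(s_\alpha,s_\beta,\infty)$ with $\|v_i\|_{\psi_2}\le K$.

Write $\|b\|_\Sigma^2=b^\top\Sigma b$. Assumption 2.1 gives

$$\|b\|_2+\|Ab\|_2\le C\|b\|_\Sigma,\qquad\|b\|_\Sigma\le C\|b\|_1,\qquad\|x_{ik}\|_{\psi_2}\le C,\qquad\Theta_{jj}\le K. \tag{4}$$

### 2.2. Generic two-stage estimators

Split the sample into two folds of size $m$. From the first stage we need predictions of linear combinations $d_i^\top\vartheta$. These predictions need not be linear in $\vartheta$.

**Definition 2.3 (First-stage rule).** A *first-stage rule* is a measurable map $\hat a:\mathbb R^{p_x}\to\mathbb R^{p_z}$ computed from one fold. It is *$(R,\zeta)$-accurate* if

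$$\|\hat a(\vartheta)-A\vartheta\|_2\le\zeta(1+\|\vartheta\|_2)\qquad\text{whenever }\|\vartheta\|_1\le R .$$

We write $\hat\beta$ for a generic second-stage estimator. It may use the whole sample.

## 3. Main proposal

### 3.1. One-step with sequential instruments

Fix a radius $R\ge1$. We run the following recursion on each fold, labeling its observations $1,\dots,m$ and taking the rule $\hat a$ from the other fold.

**Program 3.1 (Sequential instruments).** Start from $G_0=0\in\mathbb R^{p_x}$. For $i=1,\dots,m$, set

$$\vartheta_{ik}=-R\,\frac{\sinh(\lambda G_{i-1,k})}{\sum_{l=1}^{p_x}\cosh(\lambda G_{i-1,l})},\qquad w_i=z_i^\top\hat a(\vartheta_i),\qquad G_i=G_{i-1}+w_ix_i-e_j .$$

The vector $\vartheta_i$ is determined before observation $i$ is used, and $\|\vartheta_i\|_1\le R$. Pooling both folds, define

$$\tilde\beta_j=\hat\beta_j+\mathbb E_n[w_i(y_i-x_i^\top\hat\beta)],\qquad\hat\omega^2=\mathbb E_n[w_i^2(y_i-x_i^\top\hat\beta)^2].$$

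The population counterpart of $w_i$ is $w_i^\circ=d_i^\top\theta^R$, where

$$\theta^R=\operatorname*{arg\,min}_{\|\vartheta\|_1\le R}\left\{\tfrac12\vartheta^\top\Sigma\vartheta-\vartheta_j\right\}.$$

Let $\omega^2=\mathbb E[(w_i^\circ u_i)^2]$. Substituting the model into the update gives

$$\sqrt n(\tilde\beta_j-\beta_j)=\sqrt n\,\mathbb E_n[w_i^\circ u_i]+\underbrace{\sqrt n\,\mathbb E_n[(w_i-w_i^\circ)u_i]}_{f_1}+\underbrace{\sqrt n\,(\mathbb E_n[w_ix_i]-e_j)^\top(\beta-\hat\beta)}_{f_2}. \tag{5}$$

### 3.2. Balancing the regressors

The next lemma controls both remainders without an estimate of $\Theta$. Define

$$\mu=\begin{cases}\lambda+\zeta^2/R,&\text{if }\|\theta\|_1\le R/2,\\ 1/R,&\text{otherwise.}\end{cases}$$

**Lemma 3.2 (Balance and stability).** Under Assumption 2.1 there is a constant $c_0\in(0,1/2]$ with the following property. Suppose $R\lambda\le c_0$ and $\zeta\le c_0$. Conditionally on a training fold whose rule is $(R,\zeta)$-accurate, the recursion on the other fold satisfies

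$$\mathbb E\|G_m/m\|_\infty\le C\mu,\qquad\frac1m\sum_{i=1}^m\mathbb E[(w_i-w_i^\circ)^2(1+u_i^2)]\le C(R\lambda+\zeta^2).$$

In the first case of $\mu$, the sampling error $\lambda$ is not multiplied by $R$, and the first-stage error enters through its square. These two features produce the sharp rates.

### 3.3. Asymptotic normality

**Theorem 3.3 (Weak limits).** Let Assumption 2.1 hold, and let $R\ge1$ and $\zeta$ be deterministic sequences. Suppose that:

1. $R\lambda\to0$ and $\zeta\to0$;
2. both rules are $(R,\zeta)$-accurate with probability tending to one;
3. $\sqrt n\,\mu\|\hat\beta-\beta\|_1=o_P(1)$.

Then $f_1$, $f_2$ and $\hat\omega-\omega$ are $o_P(1)$, we have $c\le\omega\le C$, and

$$\sqrt n(\tilde\beta_j-\beta_j)/\hat\omega\leadsto\mathcal N(0,1).$$

If $\mathbb E[u_i^2\mid z_i]=\sigma^2$, then $\omega^2\le\sigma^2\Theta_{jj}$, with equality when $\|\theta\|_1\le R$.

Thus $\tilde\beta_j\pm\Phi^{-1}(1-a/2)\,\hat\omega/\sqrt n$ has asymptotic coverage $1-a$. The quantity $\sigma^2\Theta_{jj}$ is the squared scale factor of [15] and the classical efficient variance [9].

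## 4. Lasso first stages

### 4.1. Two-stage estimator

Let $C_1,C_2,C_3$ be sufficiently large constants depending on $K$. In each program below, ties are broken by least Euclidean norm.

On a fold with data matrices $X$ and $Z$, let $\hat A$ have columns

$$\hat\alpha^k\in\operatorname*{arg\,min}_a\left\{\|Xe_k-Za\|_2^2/(2m)+C_1\lambda\|a\|_1\right\}.$$

The *linear rule* is $\hat a(\vartheta)=\hat A\vartheta$. The *refitted rule* is

$$\hat a(\vartheta)\in\operatorname*{arg\,min}_a\left\{\|X\vartheta-Za\|_2^2/(2m)+C_2\lambda(1+\|\vartheta\|_2)\,\|a-\hat A\vartheta\|_1\right\}.$$

Refitting recovers instruments that are too weak to detect in any single equation but accumulate in $X\vartheta$.

For the second stage, let $\hat d_i=\hat A^\top z_i$, with $\hat A$ computed from the fold not containing $i$. Set

$$\hat\beta\in\operatorname*{arg\,min}_b\left\{\|b\|_1:\ \|\mathbb E_n[\hat d_i(y_i-x_i^\top b)]\|_\infty\le C_3\lambda\right\},$$

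with $\hat\beta=0$ if the program is infeasible. The whole procedure solves at most $2p_x+n$ Lasso problems and one $\ell_1$-minimization problem.

### 4.2. Estimation error bounds

**Lemma 4.1 (First stage).** Consider $\mathcal P(s_\alpha,s_\beta,\infty)$ with $\varepsilon\to0$. The following hold with probability tending to one.

(i) $\max_k\|\hat\alpha^k-\alpha^k\|_2\le C\varepsilon$ and $\max_k\|\hat\alpha^k-\alpha^k\|_1\le Cs_\alpha\lambda$. In particular, the linear rule is $(R,CR\varepsilon)$-accurate.

(ii) If $\|v_i\|_{\psi_2}\le K$, $R\ge1$ and $R(\lambda+\varepsilon^2)\to0$, the refitted rule is $(R,\zeta)$-accurate with $\zeta^2=C(R\varepsilon^2+R^2\lambda^2)$.

Part (i) is standard [4]. Part (ii) enlarges the usable radius from $o(1/\varepsilon)$ to $o(1/(\lambda+\varepsilon^2))$.

**Lemma 4.2 (Second stage).** If $s_\beta(\lambda+\varepsilon^2)\to0$, then $\|\hat\beta-\beta\|_1\le Cs_\beta\lambda$ with probability tending to one over $\mathcal P(s_\alpha,s_\beta,\infty)$.

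### 4.3. Remainder terms and growth conditions

**Theorem 4.3 (Sufficient conditions).**

(a) If $\rho_n\to0$, the conclusions of Theorem 3.3 hold over $\mathcal P(s_\alpha,s_\beta,L)$ for the linear rule with $R=\min(2L,\rho_n^{1/3}/\varepsilon)$.

(b) If $\rho_n^\circ\to0$, they hold over $\mathcal P^\circ(s_\alpha,s_\beta)$ for the refitted rule with any $R$ such that

$$s_\beta\sqrt{\log p}\,/R\to0\qquad\text{and}\qquad R(\lambda+\varepsilon^2)\to0 .$$

One such choice is $R=s_\beta\sqrt{(\log p)/\rho_n^\circ}$.

(c) If $s_\beta(\lambda+\varepsilon^2)\to0$, the linear rule with $R=\min(2L,c_1/\varepsilon)$, for a small constant $c_1>0$, satisfies

$$\tilde\beta_j-\beta_j=O_P\big((1+\rho_n)/\sqrt n\big)\qquad\text{over }\mathcal P(s_\alpha,s_\beta,L).$$

For bounded $L$, condition (1) implies $\rho_n\to0$, and part (a) eventually selects $R=2L$. The update then has the same linear expansion as the estimator of [15]. As in that paper, the theoretical tuning uses the parameters of the class.

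## 5. Lower bounds

We say that a class *admits root-$n$ estimation* if some statistic $\check\beta_j$ satisfies $\check\beta_j-\beta_j=O_P(n^{-1/2})$ over it. It *admits a Gaussian pivot* if there are statistics $\check\beta_j$ and $\check\omega>0$ such that, over the class,

$$\check\omega=O_P(1)\qquad\text{and}\qquad\sqrt n(\check\beta_j-\beta_j)/\check\omega\leadsto\mathcal N(0,1).$$

These statistics may depend on the parameters of the class.

**Assumption 5.1 (High dimensions).** The constant $K$ exceeds a suitable absolute constant, $s_\alpha\ge3$, $s_\beta\ge2$ and $\log p\le n$. For a fixed $\gamma\in(0,1)$,

$$p_x-1\ge p^\gamma s_\beta^2,\qquad p_z-p_x\ge p^\gamma s_\alpha^2 .$$

**Theorem 5.2 (Sharpness).** Let Assumption 5.1 hold.

(a) The class $\mathcal P(s_\alpha,s_\beta,L)$ admits a Gaussian pivot if and only if $\rho_n\to0$. It admits root-$n$ estimation if and only if $\rho_n=O(1)$.

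(b) If $s_\beta(\lambda+\varepsilon^2)\to0$, the rate in Theorem 4.3(c) is minimax:

$$\liminf_{n\to\infty}\ \inf_{\check\beta_j}\ \sup_{\mathcal P(s_\alpha,s_\beta,L)}\mathbb P\left\{|\check\beta_j-\beta_j|\ge c(1+\rho_n)/\sqrt n\right\}\ge1/4 .$$

(c) If $\mathcal P^\circ(s_\alpha,s_\beta)$ admits a Gaussian pivot, then $s_\beta\log p=o(\sqrt n)$. If it admits root-$n$ estimation, and if $s_\alpha\le n$ and $p_z-p_x\ge2n^4$, then $s_\alpha s_\beta=O(n)$.

All the least favorable laws are Gaussian and homoscedastic, with $\Sigma_z=I$. The second term of $\rho_n$ comes from a factor that is shared by the regressors and is weakly predicted by instruments that cannot be located. The bound $\|v_i\|_{\psi_2}\le K$ excludes such a factor, which explains the difference between the two classes.

## 6. Conclusion

Sequential instruments give Gaussian inference in the doubly high-dimensional IV model without a sparse precision matrix. Condition (2) is exact for arbitrarily dependent first-stage noise. For a sub-Gaussian noise vector, a factor $(\log p)^{3/2}$ remains between the sufficient and necessary bounds on $s_\alpha s_\beta$.

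The lower bounds concern the classes of Definition 2.2, and additional structure may permit weaker conditions. We have not studied a data-driven choice of $R$ or finite-sample performance.

## References

1. Angelopoulos, A. N., Jordan, M. I. and Tibshirani, R. J. (2025). Gradient equilibrium in online learning: theory and applications. arXiv:2501.08330.
2. Bastani, H. (2021). Predicting with proxies: transfer learning in high dimension. *Management Sci.* **67**.
3. Belloni, A., Hansen, C. and Newey, W. (2022). High-dimensional linear models with many endogenous variables. *J. Econometrics* **228**. arXiv:1712.08102.
4. Bickel, P., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* **37**.
5. Breunig, C., Mammen, E. and Simoni, A. (2020). Ill-posed estimation in high-dimensional models with instrumental variables. *J. Econometrics* **219**.
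6. Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* **45**.
7. Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* **35**.
8. Caner, M. and Kock, A. B. (2018). High dimensional linear GMM. arXiv:1811.08779.
9. Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* **34**.
10. Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* **21**.
11. Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
12. Deshpande, Y., Javanmard, A. and Mehrabi, M. (2019). Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. arXiv:1911.01040.
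13. Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. *ICML*.
14. Gautier, E. and Rose, C. High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454 (earlier versions with A. Tsybakov).
15. Gold, D., Lederer, J. and Tao, J. (2020). Inference for high-dimensional instrumental variables regression. *J. Econometrics* **217**. arXiv:1708.05499.
16. Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* **15**.
17. Kivinen, J. and Warmuth, M. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Inform. and Comput.* **132**.
18. Loh, P.-L. and Wainwright, M. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.* **40**.
19. Niu, Z., Gu, Y. and Li, W. (2022). Estimation and inference for high-dimensional nonparametric additive instrumental-variables regression. arXiv:2204.00111.
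20. Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* **43**.
21. Spencer, J. (1977). Balancing games. *J. Combin. Theory Ser. B* **23**.
22. Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

# Appendix: Proofs and supporting results

## A. Materials for Section 3

### A.1. The population instrument

The first-order condition for $\theta^R$ is

$$(\vartheta-\theta^R)^\top(\Sigma\theta^R-e_j)\ge0\qquad\text{whenever }\|\vartheta\|_1\le R. \tag{6}$$

Taking $\vartheta=0$ gives $\|\theta^R\|_\Sigma^2\le\theta_j^R\le\Theta_{jj}^{1/2}\|\theta^R\|_\Sigma$. Hence $\|\theta^R\|_\Sigma^2\le\Theta_{jj}$.

The feasible vector $e_j/\max(1,\Sigma_{jj})$ has objective value at most $-c$, so $\theta_j^R\ge c$. By (4),

$$c\le\|\theta^R\|_\Sigma^2\le\Theta_{jj}\le K,\qquad\|w_i^\circ\|_{\psi_2}\le C,\qquad c\le\omega\le C. \tag{7}$$

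If $\|\theta\|_1\le R$, then $\theta^R=\theta$. This proves the claims about $\omega$ in Theorem 3.3.

### A.2. Proof of Lemma 3.2

Let $\mathbb E_{i-1}$ condition on the training fold and on the first $i-1$ observations of the current fold. Put

$$g_i=w_ix_i-e_j,\qquad\bar g_i=\mathbb E_{i-1}g_i,\qquad h_i=\hat a(\vartheta_i)-A\vartheta_i,\qquad D_i=\|\vartheta_i-\theta^R\|_\Sigma .$$

Also put $\Delta=\mathbb E\|G_m/m\|_\infty$ and $\bar D=m^{-1}\sum_i\mathbb ED_i^2$. By accuracy, (4) and (7),

$$D_i\le CR,\qquad\|h_i\|_2\le C\zeta(1+D_i),\qquad\|\hat a(\vartheta_i)\|_2\le C(1+D_i). \tag{8}$$

Since $\mathbb E[v_i\mid z_i]=0$, we have $\bar g_i=\Sigma\vartheta_i-e_j+A^\top\Sigma_zh_i$. By Cauchy–Schwarz, for every $b$,

$$|b^\top(\bar g_i-\Sigma\vartheta_i+e_j)|\le C\zeta(1+D_i)\|b\|_\Sigma. \tag{9}$$

*Step 1: the potential.* By (8), the conditional $\psi_1$ norm of each $g_{ik}$ is at most $C(1+D_i)$. This is at most $1/(2\lambda)$ when $c_0$ is small. The inequality $e^t\le1+t+t^2e^{|t|}$ then gives

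$$\mathbb E_{i-1}e^{\pm\lambda g_{ik}}\le1\pm\lambda\bar g_{ik}+C\lambda^2(1+D_i^2).$$

Let $\Psi_i=\sum_k\cosh(\lambda G_{ik})$. By the definition of $\vartheta_i$ and the inequality $\log t\le t-1$,

$$\mathbb E_{i-1}\log\frac{\Psi_i}{\Psi_{i-1}}\le\frac{\mathbb E_{i-1}\Psi_i}{\Psi_{i-1}}-1\le-\frac\lambda R\,\vartheta_i^\top\bar g_i+C\lambda^2(1+D_i^2).$$

We have $\Psi_0=p_x$ and $\log\Psi_m\ge\lambda\|G_m\|_\infty-\log2$. Sum over $i$, take expectations and multiply by $R/(m\lambda)$. Since $\log(2p_x)\le Cm\lambda^2$,

$$R\Delta+\frac1m\sum_i\mathbb E\,\vartheta_i^\top\bar g_i\le CR\lambda(1+\bar D). \tag{10}$$

*Step 2: the drift.* By (6) and (9), for small $c_0$,

$$(\vartheta_i-\theta^R)^\top\bar g_i\ge D_i^2-C\zeta(1+D_i)D_i\ge\tfrac12D_i^2-C\zeta^2 .$$

Because $\theta^R$ is deterministic,

$$\frac1m\sum_i\mathbb E\,(\theta^R)^\top\bar g_i=\mathbb E\,(\theta^R)^\top G_m/m\ge-\|\theta^R\|_1\Delta .$$

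Insert these two bounds in (10) and absorb the term $CR\lambda\bar D$. This gives

$$(R-\|\theta^R\|_1)\Delta+\tfrac14\bar D\le C(R\lambda+\zeta^2). \tag{11}$$

Both terms on the left are nonnegative.

*Step 3: balance.* If $\|\theta\|_1\le R/2$, then $\theta^R=\theta$, and (11) gives $\Delta\le C(\lambda+\zeta^2/R)$.

In general, (11) gives $\bar D\le C$, and (9) gives $|\vartheta_i^\top\bar g_i|\le C(1+D_i^2)$. Then (10) yields $\Delta\le C/R$.

*Step 4: stability.* The difference $w_i-w_i^\circ=z_i^\top\{h_i+A(\vartheta_i-\theta^R)\}$ has conditional $\psi_2$ norm at most $C(\zeta+D_i)$. By Cauchy–Schwarz,

$$\mathbb E_{i-1}[(w_i-w_i^\circ)^2(1+u_i^2)]\le C(\zeta^2+D_i^2).$$

Averaging over $i$ and applying (11) completes the proof. ∎

### A.3. Proof of Theorem 3.3

We treat each fold conditionally on the other. Accuracy of the rule is an event determined by the conditioning fold. Within a fold, the variables $(w_i-w_i^\circ)u_i$ are martingale differences, because $\mathbb E[u_i\mid z_i]=0$. Lemma 3.2 and Markov's inequality therefore give

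$$f_1=O_P(\sqrt{R\lambda}+\zeta),\qquad|f_2|\le O_P(\sqrt n\,\mu)\,\|\hat\beta-\beta\|_1. \tag{12}$$

The second bound uses only Hölder's inequality, so $\hat\beta$ may depend on all the data. Note that (12) needs only Condition 2 and $\max(R\lambda,\zeta)\le c_0$. Under Conditions 1–3, both remainders are $o_P(1)$.

By (7), the i.i.d. centered variables $w_i^\circ u_i$ have bounded $\psi_1$ norm and variance $\omega^2\ge c$. Lyapunov's theorem gives $\sqrt n\,\mathbb E_n[w_i^\circ u_i]/\omega\leadsto\mathcal N(0,1)$. Chebyshev's inequality gives $\mathbb E_n[(w_i^\circ u_i)^2]=\omega^2+o_P(1)$.

Finally, the triangle inequality yields

$$\left|\hat\omega-\mathbb E_n[(w_i^\circ u_i)^2]^{1/2}\right|\le\mathbb E_n[(w_i-w_i^\circ)^2u_i^2]^{1/2}+\mathbb E_n[w_i^2]^{1/2}\max_i\|x_i\|_\infty\,\|\hat\beta-\beta\|_1 .$$

By Lemma 3.2, the first term is $o_P(1)$ and $\mathbb E_n[w_i^2]=O_P(1)$. A union bound gives $\max_i\|x_i\|_\infty=O_P(\sqrt{\log p})$. Since $\sqrt{\log p}=\sqrt n\lambda\le\sqrt n\mu$, the second term is $o_P(1)$ by Condition 3. The result follows from (5) and Slutsky's lemma. ∎

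## B. Materials for Section 4

### B.1. Proof of Lemma 4.1

Let $\hat\Sigma_z=Z^\top Z/m$. Apply Lemma D.1 to $(z_i,z_i)$ with $k=\lfloor c\lambda^{-2}\rfloor$ and $c$ small. With probability tending to one,

$$\delta^\top\hat\Sigma_z\delta\ge\|\delta\|_2^2/(2K)-C\lambda^2\|\delta\|_1^2\qquad\text{for all }\delta. \tag{13}$$

(i) By Bernstein's inequality, $\|Z^\top V/m\|_\infty\le C_1\lambda/2$ with probability tending to one. On this event let $\delta=\hat\alpha^k-\alpha^k$, and let $S$ be the support of $\alpha^k$. Comparing the objective at $\hat\alpha^k$ and at $\alpha^k$ gives

$$\delta^\top\hat\Sigma_z\delta+C_1\lambda\|\delta_{S^c}\|_1\le3C_1\lambda\|\delta_S\|_1 .$$

Thus $\|\delta\|_1\le4\sqrt{s_\alpha}\|\delta\|_2$. Since $\varepsilon\to0$, (13) gives $\|\delta\|_2^2\le C\varepsilon\|\delta\|_2$. Both bounds follow, simultaneously for all $k$.

(ii) Fix $\vartheta$ with $\|\vartheta\|_1\le R$, and put

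$$\delta=\hat a(\vartheta)-A\vartheta,\qquad t=C_2\lambda(1+\|\vartheta\|_2),\qquad b=\|(A-\hat A)\vartheta\|_1\le CRs_\alpha\lambda .$$

Apply Lemma D.1 to $(z_i,v_i)$ with $k=\lceil R^2\rceil$. For $C_2$ large, on an event that does not depend on $\vartheta$,

$$|\delta^\top Z^\top V\vartheta/m|\le\tfrac t2(R\|\delta\|_2+\|\delta\|_1).$$

Compare the objective at $\hat a(\vartheta)$ and at $A\vartheta$, using $\|\hat a(\vartheta)-\hat A\vartheta\|_1\ge\|\delta\|_1-b$. This gives

$$\delta^\top\hat\Sigma_z\delta+t\|\delta\|_1\le4tb+tR\|\delta\|_2 .$$

In particular, $\|\delta\|_1\le4b+R\|\delta\|_2$. By (13),

$$\|\delta\|_2^2/(2K)\le4tb+tR\|\delta\|_2+C\lambda^2(b^2+R^2\|\delta\|_2^2).$$

Since $R\lambda\to0$ and $R\varepsilon^2\to0$, it follows that

$$\|\delta\|_2^2\le C(tb+t^2R^2+\lambda^2b^2)\le C(R\varepsilon^2+R^2\lambda^2)(1+\|\vartheta\|_2)^2 .\qquad∎$$

### B.2. Proof of Lemma 4.2

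Let $\bar A$ be the average of the two first-stage estimates, and put $\hat J=\mathbb E_n[\hat d_ix_i^\top]$. Given a training fold on which Lemma 4.1(i) holds, each $\hat d_{ik}$ has $\psi_2$ norm at most $K(K+1)$ for large $n$. Bernstein's inequality on each fold shows that, with probability tending to one,

$$\|\mathbb E_n[\hat d_iu_i]\|_\infty\le C_3\lambda,\qquad\|\hat J-\bar A^\top\Sigma_zA\|_\infty\le C\lambda .$$

Then $\beta$ is feasible, so $\delta=\hat\beta-\beta$ satisfies

$$\|\hat J\delta\|_\infty\le2C_3\lambda,\qquad\|\delta\|_1\le2\sqrt{s_\beta}\|\delta\|_2\le C\sqrt{s_\beta}\|\delta\|_\Sigma .$$

Using $\|(\bar A-A)\delta\|_2\le C\varepsilon\|\delta\|_1$ and $s_\beta(\lambda+\varepsilon^2)\to0$, we obtain for large $n$

$$2C_3\lambda\|\delta\|_1\ge\delta^\top\hat J\delta\ge\|\delta\|_\Sigma^2-C\varepsilon\|\delta\|_1\|\delta\|_\Sigma-C\lambda\|\delta\|_1^2\ge\tfrac12\|\delta\|_\Sigma^2 .$$

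Therefore $\|\delta\|_1^2\le Cs_\beta\|\delta\|_\Sigma^2\le Cs_\beta\lambda\|\delta\|_1$. ∎

### B.3. Proof of Theorem 4.3

In all three parts $s_\beta(\lambda+\varepsilon^2)\to0$. For (a), this holds because $\rho_n\to0$ forces $\varepsilon\to0$, and then $\varepsilon^2\le\min(\varepsilon,L\varepsilon^2)$.

By Lemma 4.2, $\sqrt n\mu\|\hat\beta-\beta\|_1=O_P(s_\beta\sqrt{\log p}\,\mu)$. Also $\mu\le1/R$ whenever $\max(R\lambda,\zeta)\le c_0$.

(a) Both $R\lambda$ and $\zeta=CR\varepsilon$ are at most $C\rho_n^{1/3}$. There are two cases.

- If $R=2L$, then $L\varepsilon\le1$ and $\mu\le C(\lambda+L\varepsilon^2)$. Hence $s_\beta\sqrt{\log p}\,\mu\le C\rho_n$.
- Otherwise $L\varepsilon>\rho_n^{1/3}/2$, so $\rho_n\ge s_\beta\sqrt{\log p}\,\varepsilon\rho_n^{1/3}/2$. Hence $s_\beta\sqrt{\log p}/R\le2\rho_n^{1/3}$, and in particular $R\ge1$ for large $n$.

Theorem 3.3 applies in both cases.

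(b) Lemma 4.1(ii) gives $\zeta\to0$. Moreover $s_\beta\sqrt{\log p}\,\mu\le s_\beta\sqrt{\log p}/R\to0$, so Theorem 3.3 applies.

(c) Choose $c_1\le1$ so that $\max(R\lambda,\zeta)\le c_0$. Since $\varepsilon\to0$, eventually $R\ge1$. If $R=2L$, then $L\varepsilon\le1$ and $\mu\le C(\lambda+L\varepsilon^2)$. Otherwise $L\varepsilon>c_1/2$ and $\mu\le\varepsilon/c_1$.

In both cases $\mu\le C\{\lambda+\min(\varepsilon,L\varepsilon^2)\}$. The claim follows from (5) and (12). ∎

## C. Materials for Section 5

By symmetry we take $j=1$. We use the method of two fuzzy hypotheses [11]. Say that a class has *gap* $\delta_n$ if it carries two priors such that:

- $\beta_1=0$ under the first prior, and $\beta_1\le-\delta_n$ under the second;
- the total variation distance between the two marginal laws of the sample tends to zero.

**Lemma C.1.** Suppose a class has gap $\delta_n$. Then every estimator errs by at least $\delta_n/2$ with worst-case probability at least $1/2-o(1)$. If $\limsup\sqrt n\delta_n>0$, the class admits no Gaussian pivot.

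*Proof.* The first claim follows by considering the test $\mathbf 1\{\check\beta_1\le-\delta_n/2\}$.

For the second, pass to a subsequence with $\sqrt n\delta_n\ge\delta>0$, and suppose a pivot exists. The statistic $T=\sqrt n\check\beta_1/\check\omega$ is asymptotically standard normal under the first prior, and hence also under the second. Under the second prior, $T'=\sqrt n(\check\beta_1-\beta_1)/\check\omega$ is asymptotically standard normal too. Thus $\mathbb E[\Phi(T')-\Phi(T)]\to0$.

But $T'\ge T+\delta/\check\omega$, and $T$ and $\check\omega$ are tight. So this expectation is bounded away from zero, a contradiction. ∎

For a matrix $M$ with $\|M\|<1$, let $Q_M$ be the centered Gaussian law of $(z,W)$ with standard normal marginals and $\mathbb EzW^\top=M$. Equivalently, $W-M^\top z\sim\mathcal N(0,I-M^\top M)$ independently of $z$.

In each construction, an observation is a function of $(z,W)\sim Q_M$ and an independent standard normal vector $v'$. The function is the same under both priors. It therefore suffices to show that each mixture of $Q_M^{\otimes n}$ has vanishing $\chi^2$ divergence from $Q_0^{\otimes n}$. Primes on random parameters denote independent copies.

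For the first two constructions, set

$$\tau=\sqrt\gamma\,\lambda/4,\qquad s=\min(s_\beta-1,\lfloor\lambda^{-1}\rfloor),\qquad t=\min(s_\alpha-2,\lfloor\lambda^{-2}\rfloor).$$

Then $s\tau\le1/4$ and $t\tau^2\le1/16$. Let $S$ be a uniform $s$-subset of $\{2,\dots,p_x\}$, and let $T$ be an independent uniform $t$-subset of $\{p_x+1,\dots,p_z\}$. By Lemma D.3 and Assumption 5.1,

$$\max\left\{\mathbb Ee^{4n\tau^2|S\cap S'|},\ \mathbb Ee^{4n\tau^2|T\cap T'|}\right\}\le\exp(p^{-3\gamma/4})\to1. \tag{14}$$

We also use $(1-a)^{-1}\le e^{2a}$ for $0\le a\le1/2$.

### C.1. The second-stage term

**Lemma C.2.** The class $\mathcal P(s_\alpha,s_\beta,3)\cap\mathcal P^\circ(s_\alpha,s_\beta)$ has gap $s\tau^2$.

*Proof.* Let $W=(W_x,y)\in\mathbb R^{p_x+1}$ and $x_k=z_k+(W_x)_k$. The first prior takes $M=0$, so that $\beta=0$ and $\Sigma=I$. The second takes

$$M=[\,\tau e_1\mathbf 1_S^\top,\ \tau\mathbf 1_S\,].$$

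The nonzero rows of $A$ then form the matrix $I+\tau e_1\mathbf 1_S^\top$, and

$$\beta=\tau\mathbf 1_S-s\tau^2e_1,\qquad\theta=(1+s\tau^2)e_1-\tau\mathbf 1_S .$$

Indeed $A\beta=\tau\mathbf 1_S$, so $u=y-x^\top\beta$ is independent of $z$. We have $\Sigma\succeq(9/16)I$, $\|\theta\|_1\le3$, $\operatorname{Cov}(v)\preceq I$ and $\operatorname{Var}(u)\in[1/2,2]$. Thus both priors lie in the class.

Finally, $\det(I-M^\top M')=(1-\tau^2|S\cap S'|)^2$. Lemma D.2 and (14) complete the proof. ∎

### C.2. A common first-stage factor

**Lemma C.3.** Put $\eta=\tau\sqrt t$ and $\phi=\min(\eta,L\eta^2/3)$. The class $\mathcal P(s_\alpha,s_\beta,L)$ has gap $s\tau\phi$.

*Proof.* Let $W=(F,Y)\in\mathbb R^2$, and define

$$x_1=z_1+v_1',\qquad x_k=z_k+\phi z_1+F+v_k'\quad(k\ge2),\qquad y=s\tau F+Y .$$

With $h=\tau\mathbf 1_T$, the two priors take

$$M_0=[\,h,\ -s\tau h\,]\qquad\text{and}\qquad M_1=[\,h,\ \tau\mathbf 1_S\,].$$

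*First stage.* Under both priors, $\alpha^1=e_1$ and $\alpha^k=e_k+\phi e_1+h$ for $k\ge2$. These columns have bounded norm and at most $s_\alpha$ nonzero entries, and $\operatorname{Var}(v_k)\le2$.

For $\delta\in\mathbb R^{p_x}$, write $a=\sum_{k\ge2}\delta_k$. Since $\phi\le\eta$,

$$\delta^\top\Sigma\delta=(\delta_1+\phi a)^2+\sum_{k\ge2}\delta_k^2+\eta^2a^2\ge\tfrac12\|\delta\|_2^2 .$$

Solving $\Sigma\theta=e_1$ gives

$$\theta_k=-\frac{\phi}{1+(p_x-1)\eta^2}\quad(k\ge2),\qquad\theta_1=1+\frac{(p_x-1)\phi^2}{1+(p_x-1)\eta^2}.$$

Hence $\|\theta\|_1\le2+\phi/\eta^2\le2+L/3\le L$.

*Second stage.* Under $M_0$, the response is independent of $z$. Thus $\beta=0$ and $\operatorname{Var}(u)=1+s^2\tau^2$. Under $M_1$, take

$$\beta=\tau\mathbf 1_S-s\tau\phi\,e_1 .$$

Then $u=Y-\tau\mathbf 1_S^\top z-\beta^\top v'$ is independent of $z$ and has variance $1+(s\tau\phi)^2$. Both priors therefore lie in the class.

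*Divergence.* We have

$$\det(I-M_0^\top M_0')=1-(1+s^2\tau^2)\tau^2|T\cap T'|,$$

$$\det(I-M_1^\top M_1')=(1-\tau^2|T\cap T'|)(1-\tau^2|S\cap S'|).$$

By Lemma D.2 and (14), both divergences vanish. ∎

### C.3. Sub-Gaussian first-stage noise

**Lemma C.4.** Suppose that $s_\alpha\le n$, $s_\beta\le\sqrt n$, $p_z-p_x\ge2n^4$ and $s_\alpha s_\beta/n\to\infty$. Then $\mathcal P^\circ(s_\alpha,s_\beta)$ has a gap $\delta_n$ with $\sqrt n\delta_n\to\infty$.

*Proof.* In this proof, set

$$s=s_\beta,\qquad r=\lceil\max(5n/s_\alpha,\sqrt s)\rceil,\qquad q=r^2,\qquad\nu=(r/s)^{3/4},\qquad\kappa=1/(4\sqrt n).$$

Then $s\to\infty$ and $r/s\to0$. For large $n$ we have $r\le s\le q\le p_x-1$ and $r\le\sqrt n$.

*Step 1: construction.* We define two $p_z\times q$ matrices $B$ and $H$. They are supported on disjoint sets of rows, all with index greater than $p_x$.

Let $\Pi=I_r-\mathbf 1\mathbf 1^\top/r$. The $2q$ nonzero rows of $B$ are those of $\Pi\otimes I_r$ and $I_r\otimes\Pi$. The kernel of $B^\top B$ is spanned by $\mathbf 1$, and its other eigenvalues are $1$ and $2$.

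For $H$, reserve $n$ batches of $n^3$ rows each. Independently for each $l\in[n]$, choose a uniform row $\pi_l$ in batch $l$ and an independent uniform $r$-subset $T_l\subset[q]$. Row $\pi_l$ of $H$ is $\kappa\mathbf 1_{T_l}^\top$, and all other rows vanish.

Independently of $H$, let $\xi\in\{0,1\}^q$ have i.i.d. Bernoulli$(s/(2q))$ entries. The first prior takes $b=0$, and the second takes $b=\nu\xi/\sqrt n$. Both are conditioned on the event

$$\mathcal E=\left\{\text{each }k\in[q]\text{ lies in at most }2n/r\text{ of the sets }T_l\right\}\cap\left\{s/4\le\|\xi\|_0\le s-1\right\}.$$

Since $n/r\ge\sqrt n$, $q\le n$ and $s\to\infty$, Chernoff's bound gives $\mathbb P(\mathcal E)\to1$. On $\mathcal E$, bounding the squared operator norm by the product of the largest row and column sums,

$$\|H\|^2\le\kappa^2r(2n/r)=1/8,\qquad\|b\|_2^2\le s\nu^2/n=o(1),\qquad r\|b\|_2^2\le1. \tag{15}$$

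Let $W=(W_x,y)\in\mathbb R^{q+1}$ and $M=[\,H,\ (H+B)b\,]$, so that $\|M\|\le1/2$ for large $n$. With $\mathcal G=\{2,\dots,q+1\}$, define

$$x_{\mathcal G}=z_1\mathbf 1/r+B^\top z+W_x,\qquad x_k=z_k+v_k'\quad(k\notin\mathcal G).$$

The columns of $A$ indexed by $\mathcal G$ form the matrix $e_1\mathbf 1^\top/r+B+H$. The model holds with $\beta_{\mathcal G}=b$, $\beta_1=-\mathbf 1^\top b/r$ and all other coefficients zero. Under the second prior,

$$\sqrt n\,\beta_1\le-\tfrac14(s/r)^{1/4}\to-\infty .$$

*Step 2: membership in the class.* Each column of $A$ has bounded norm and at most $1+2r+2n/r\le5n/r\le s_\alpha$ nonzero entries. Also $\|\beta\|_0\le s$, $\|\beta\|_2=o(1)$, $\operatorname{Cov}(v)\preceq I$, and eventually $\operatorname{Var}(u)\in[3/4,2]$.

To bound $\Sigma$ from below, take $\delta\in\mathbb R^{p_x}$ and write $\delta_{\mathcal G}=a\mathbf 1/r+\delta_\perp$ with $\delta_\perp\perp\mathbf 1$. Then

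$$\|A\delta\|_2^2=(\delta_1+a)^2+\|B\delta_\perp\|_2^2+\|H\delta_{\mathcal G}\|_2^2+\sum_{k>q+1}\delta_k^2 .$$

We have $\|B\delta_\perp\|_2\ge\|\delta_\perp\|_2$ and $\|H\mathbf 1/r\|_2=1/4$. Hence

$$|a|/4\le\|H\delta_{\mathcal G}\|_2+\|\delta_\perp\|_2\le2\|A\delta\|_2,\qquad|\delta_1|\le9\|A\delta\|_2 .$$

It follows that $\Sigma\succeq I/146$.

*Step 3: the determinant.* Work on $\mathcal E\cap\mathcal E'$. Put

$$J=\{l:\pi_l=\pi_l'\},\qquad\Gamma=H^\top H'=\kappa^2\sum_{l\in J}\mathbf 1_{T_l}\mathbf 1_{T_l'}^\top,$$

$$a_1=b^\top B^\top Bb',\qquad a_2=b^\top\Gamma(I-\Gamma)^{-1}b' .$$

A Schur complement gives

$$\det(I-M^\top M')=\det(I-\Gamma)\,(1-a_1-a_2).$$

We have $\|\Gamma\|\le\min(1/8,|J|r\kappa^2)$. By (15), $n|a_2|\le|J|/14$ and $na_1^2\le4s^2\nu^4/n=o(1)$. Using $-\log(1-a)\le a+a^2$ for $|a|\le1/2$,

$$-n\log(1-a_1-a_2)\le na_1+|J|+o(1),$$

where the $o(1)$ term is deterministic.

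Next let $N=(\kappa^2|T_l\cap T_{l'}'|)_{l,l'\in J}$ and $\ell_l=\max_{l'\in[n]}|T_l\cap T_{l'}'|$. The matrix $N$ is nonnegative, and its row and column sums are at most $1/8$. Therefore, for $k\ge1$,

$$\operatorname{tr}\Gamma^k=\operatorname{tr}N^k\le8^{1-k}\kappa^2\sum_{l\in J}\ell_l .$$

Consequently $-n\log\det(I-\Gamma)=n\sum_{k\ge1}\operatorname{tr}\Gamma^k/k\le\sum_{l\in J}\ell_l$. By Lemma D.2 and $\mathbb P(\mathcal E)\to1$, each prior satisfies

$$1+\chi^2\le(1+o(1))\ \mathbb Ee^{na_1}\ \mathbb E\exp\Big\{\sum_{l\in J}(1+\ell_l)\Big\}, \tag{16}$$

where the expectations are now taken without conditioning.

*Step 4: the two expectations.* Given $H'$, the pairs $(\pi_l,T_l)$ are independent. The event $\{l\in J\}$ has probability $n^{-3}$ and is independent of $T_l$. Since $q=r^2$, Lemma D.3 gives $\mathbb E[e^{\ell_l}\mid H']\le ne^e$. The last expectation in (16) is thus at most $(1+Cn^{-2})^n\to1$.

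Under the first prior $a_1=0$. Under the second, $na_1=\nu^2\xi^\top B^\top B\xi'$. The matrix $rB^\top B$ is the Laplacian of the graph on $[r]^2$ that joins cells sharing a row or a column.

Color each edge by the sum modulo $r$ of its two positions within that row or column, using separate colors for rows and columns. This splits the edges into $2r$ matchings $\mathcal M$, and

$$na_1=\frac1{2r}\sum_{\mathcal M}2\nu^2U_{\mathcal M},\qquad U_{\mathcal M}=\sum_{\{k,l\}\in\mathcal M}(\xi_k-\xi_l)(\xi_k'-\xi_l').$$

Each $U_{\mathcal M}$ is a sum of at most $q/2$ independent symmetric variables with values in $\{0,\pm1\}$. Each of these is nonzero with probability at most $(s/q)^2$. By Jensen's inequality,

$$\mathbb Ee^{na_1}\le\exp\left\{\frac{s^2}{2q}\big(\cosh(2\nu^2)-1\big)\right\}\le\exp(Cs^2\nu^4/q)=\exp(Cr/s)\to1 .$$

So both divergences vanish. ∎

### C.4. Proof of Theorem 5.2

In Lemmas C.2 and C.3 we have $s\ge\frac12\min(s_\beta,\lambda^{-1})$ and $\eta\ge c\min(\varepsilon,1)$. Taking the larger of the two gaps, $\mathcal P(s_\alpha,s_\beta,L)$ has a gap

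$$\delta_n\ge c\min(s_\beta\lambda,1)\,\{\lambda+\min(\varepsilon,L\varepsilon^2,1)\}.$$

If $s_\beta\lambda\le1$ and $\varepsilon\le1$, this gives $\sqrt n\delta_n\ge c\rho_n$. Otherwise it gives $\sqrt n\delta_n\ge c\sqrt{\log p}$, which diverges.

(a) Both necessity claims follow from Lemma C.1. Sufficiency follows from Theorem 4.3(a) and (c), since $\rho_n=O(1)$ implies $s_\beta(\lambda+\varepsilon^2)\to0$.

(b) When $\rho_n\ge1$, use the gap above. When $\rho_n<1$, let $x_k=z_k+v_k$ with $z,v,u$ independent standard normal, and compare $\beta=0$ with $\beta=e_1/(2\sqrt n)$. The Kullback–Leibler divergence between the two samples is $1/4$. By Pinsker's inequality, every estimator errs by at least $1/(4\sqrt n)$ with probability at least $1/4$ under one of the two laws.

(c) Lemma C.2 gives a gap for $\mathcal P^\circ(s_\alpha,s_\beta)$ with

$$\sqrt n\delta_n\ge c\min\left(s_\beta\log p/\sqrt n,\ \sqrt{\log p}\right).$$

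Together with Lemma C.1, this proves the first claim.

For the second, suppose $s_\alpha s_\beta/n\to\infty$ along a subsequence. Use the gap just displayed when $s_\beta>\sqrt n$, and Lemma C.4 otherwise. In both cases $\sqrt n\delta_n\to\infty$, so root-$n$ estimation is impossible. ∎

## D. Technical lemmas

We use Bernstein's inequality in the following form [22, Corollary 2.8.3]. If $\xi_1,\dots,\xi_m$ are independent and centered with $\psi_1$ norms at most $\kappa$, then, for an absolute constant $c$,

$$\mathbb P\left\{\Big|\frac1m\sum_i\xi_i\Big|>t\right\}\le2\exp\{-cm\min(t^2/\kappa^2,\,t/\kappa)\}.$$

The first lemma is a bilinear version of a standard argument; compare [18].

**Lemma D.1.** Let $(a_i,b_i)$, $i\in[m]$, be i.i.d. pairs of vectors, each of dimension at most $p$ and $\psi_2$ norm at most $K$. Put $E=m^{-1}\sum_ia_ib_i^\top-\mathbb Ea_1b_1^\top$. For an integer $1\le k\le\lambda^{-2}$, with probability at least $1-2/p$,

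$$|h^\top E\vartheta|\le C\sqrt k\,\lambda\left(\|h\|_2+\frac{\|h\|_1}{\sqrt k}\right)\left(\|\vartheta\|_2+\frac{\|\vartheta\|_1}{\sqrt k}\right)\qquad\text{for all }h,\vartheta .$$

*Proof.* On each maximal support of size at most $k$, take a $1/4$-net of the unit sphere with at most $9^k$ points. This gives at most $(9p)^{2k}$ pairs of net points. The supremum of $|h^\top E\vartheta|$ over $k$-sparse unit vectors is at most twice the maximum over these pairs. By Bernstein's inequality and a union bound, it is at most $C\sqrt k\lambda$ with the stated probability.

Split a general $h$ into blocks of $k$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|h\|_2+\|h\|_1/\sqrt k$. Do the same for $\vartheta$ and sum over pairs of blocks. ∎

**Lemma D.2.** Let $M$ be a random matrix with $\|M\|<1$, and let $M'$ be an independent copy. Then

$$1+\chi^2\big(\mathbb EQ_M^{\otimes n},\,Q_0^{\otimes n}\big)=\mathbb E\det(I-M^\top M')^{-n}.$$

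*Proof.* Let $\Omega$ and $\Omega'$ be the covariance matrices of $Q_M$ and $Q_{M'}$. Their eigenvalues lie in $(0,2)$, so $\Omega^{-1}+\Omega'^{-1}-I\succ0$. Gaussian integration gives

$$\int\frac{dQ_M\,dQ_{M'}}{dQ_0}=\det\{I-(\Omega-I)(\Omega'-I)\}^{-1/2}.$$

The product $(\Omega-I)(\Omega'-I)$ is block diagonal with blocks $MM'^\top$ and $M^\top M'$. So the right side equals $\det(I-M^\top M')^{-1}$. Take $n$th powers and expectations. ∎

**Lemma D.3.** Let $S$ be a uniform $k$-subset of an $N$-element set, and let $S'$ be a fixed $k$-subset. Then $\mathbb Ee^{a|S\cap S'|}\le\exp(k^2e^a/N)$ for every $a\ge0$.

*Proof.* Write $e^{a|S\cap S'|}=\sum_{I\subseteq S'}(e^a-1)^{|I|}\mathbf 1\{I\subseteq S\}$. Since $\mathbb P(I\subseteq S)\le(k/N)^{|I|}$, the expectation is at most $\{1+(e^a-1)k/N\}^k\le\exp(k^2e^a/N)$. ∎
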